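# TIGHT LIMITS OF THE POLYHEDRAL APPROACH TO THE STAFF ROSTERING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the linear programming bound of Felici and Gentile for the Staff Rostering Problem can be improved by valid inequalities in the same variables. A relaxation of order $L$ contains every valid inequality on at most $L$ of the $m$ work shifts. It may also contain $2^L$ arbitrary valid inequalities and their rotations, chosen independently of the nonnegative objective weights. For $2\log_2(m+1)\le L\le m$, in the limit where staff and demands are scaled up together, the best worst-case ratio between bound and optimum is $(m/L)^{3/4}$, up to factors polylogarithmic in $m$. The exponent becomes $1/2$ when only pairs of equal shifts carry weight. Without forbidden pairs of shifts, the ratio tends to 2 whenever $L=o(m)$. The lower bounds come from explicit instances and need no scaling. The matching upper bounds are existence results.

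*Key words:* Integer Programming, Rostering Problems, Integrality Gap, Lower Bounds.

## 1. Introduction

The Staff Rostering Problem (SRP) asks for a cyclic table with one row of seven days for each staff member. Every cell receives a work shift or a rest shift. The table must cover the daily demands and obey a work agreement, and its value is a weighted count of the pairs of shifts in consecutive cells.

Felici and Gentile [9] formulate SRP with variables for shifts and for pairs of consecutive shifts. They strengthen the formulation with two tools:

- classes of valid inequalities of polynomial cardinality, which are added before solving;
- inequalities derived from subproblems on a subset of the shifts.

They apply the second tool to the rest shift alone, and obtain very small gaps on airline instances. It is natural to ask what could be guaranteed by finding more classes of inequalities and by solving larger subproblems.

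We answer this question for both tools together. We allow all valid inequalities on at most $L$ of the $m$ work shifts. We also allow any $2^L$ further valid inequalities, repeated on every row of the table. These may depend on the demands and on the forbidden pairs, but not on the weights. Some restriction of this kind is necessary, since a single inequality parallel to the objective closes any gap.

Table 1 gives the best worst-case ratio between bound and optimum when staff and demands are scaled up together. Its first two rows correspond to the two kinds of objective tested in [9], called set A and set B there.

| Forbidden pairs | Nonnegative weights on | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | all pairs | $\Omega((m/L)^{3/4})$ | $O((m/L)^{3/4}\log^6 m)$ |
| arbitrary | pairs of equal shifts | $\Omega((m/L)^{1/2})$ | $O((m/L)^{1/2}\log^5 m)$ |
| none | all pairs | $2-O(\sqrt{L/m})$ | $2-\Omega(L^2/m^2)$ |

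*Table 1: The best worst-case ratio, for $2\log_2(m+1)\le L\le m$*

In particular, the best guarantee obtainable from polynomially many weight-independent cuts is $m^{3/4}$, up to logarithmic factors. A network model with $O(m^2)$ variables has ratio tending to 1 under the same scaling, so the loss is caused by the choice of variables.

Section 2 discusses earlier work, and Section 3 gives the definitions and the main theorem. Section 4 constructs the instances with a large gap. Sections 5 and 6 prove the matching upper bounds. Section 7 treats the case without forbidden pairs, and Section 8 draws consequences for solution methods.

## 2. Literature review

Rotating rosters have been modelled by networks [1] and solved by Branch & Cut [4]. Work rules described by automata lead to flow formulations [6], and the polyhedra of cyclic sequences with bounded run lengths are studied in [13]. The flow model of Section 5 belongs to this line of work. We know of no earlier worst-case analysis of the formulation in [9] or of its possible strengthenings.

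Dey, Molinaro and Wang [8] study the relaxation given by all cuts with few nonzero coefficients, and show that such cuts can be much stronger in an extended space. Our subproblem inequalities are a structured version of theirs, and in Section 7 we use their device of averaging over supports. The rounding by alternate pairs in that section is in the spirit of the matching heuristic for maximum weight tours [10].

Lower bounds on the number of inequalities in a fixed space are commonly proved with a family of points of which each inequality cuts off only a few. Examples concern the Euclidean ball [2], integer programming formulations [12] and the cross-polytope [5]. Random hidden subsets also give lower bounds for approximating polymatroids from value queries [11]. We follow this general method. Our contribution is a family of random rectangles that yields the exponent $3/4$, and its realization under the fixed work agreement of [9].

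On the positive side, every symmetric convex body in dimension $d$ can be approximated within a factor $O(\sqrt d)$ by $O(d)$ inequalities; see Lemma 3.1 of Barvinok [3]. The objective of SRP depends on $d=(m+1)^2$ totals, so this gives a factor $O(m)$. We improve it to $m^{3/4}$, up to logarithmic factors, by applying the hierarchical decomposition of Räcke [14] to a graph of shift transitions.

## 3. The Formulation and Its Relaxations

The set $S$ consists of $m$ work shifts and the rest shift $r$. An *instance* $I$ specifies $S$, a number $n$ of staff members, a set $F\subseteq S\times S$ of forbidden pairs, and a demand $b_{sd}$ for each work shift $s$ and day $d$. The weights are not part of the instance. For a positive integer $\lambda$, the instance $\lambda I$ has $\lambda n$ staff members and demands $\lambda b$.

A *roster* is a cyclic word over $S$ of $n$ weeks, each running from Monday to Sunday, such that:

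1. work shift $s$ occurs at least $b_{sd}$ times on day $d$;
2. no two consecutive cells hold a pair of $F$;
3. each week contains exactly two rests;
4. any four consecutive weeks contain a Sunday rest;
5. any six consecutive cells contain a rest.

We call $I$ *feasible* if it has a roster.

As in [9], $x_{cs}$ indicates that cell $c$ holds $s$, and $y_{cst}=x_{cs}x_{c+1,t}$. Let $\mathcal S(I)$ be the convex hull of the vectors $(x,y)$ of the rosters. Its points satisfy

$$\sum_s x_{cs}=1,\qquad \sum_t y_{cst}=x_{cs},\qquad \sum_s y_{cst}=x_{c+1,t}. \tag{1}$$

Writing $d(c)$ for the day of cell $c$, we define the *day totals* and the *pair totals* by

$$z_{dst}=\sum_{c:\,d(c)=d}y_{cst},\qquad Y_{st}=\sum_d z_{dst}.$$

For weights $w\ge0$, let $\mathrm{opt}(I,w)$ be the maximum of $w\cdot Y$ over the rosters.

### Relaxations of order $L$

An inequality *involves* a work shift if that shift indexes a variable with a nonzero coefficient. A *relaxation of order $L$* is the set $Q$ of points of the affine hull of $\mathcal S(I)$ that satisfy:

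- the *subproblem inequalities*, that is, all valid inequalities involving at most $L$ work shifts;
- at most $2^L$ further valid inequalities, called *additional*, and all their rotations by whole weeks.

Each constraint or cut in [9] is an equation or involves at most six work shifts. Hence every relaxation of order $L\ge6$ is at least as strong as the final formulation of [9].

The *gap* of $Q$ is the least $\rho\ge1$, possibly infinite, such that

$$\max_Q\ w\cdot Y\le\rho\,\mathrm{opt}(I,w)\qquad\text{for all }w\ge0.$$

The *diagonal gap* is defined in the same way, using only weights with $w_{st}=0$ for $s\ne t$. We put

$$\rho(m,L)=\sup_I\ \limsup_{\lambda\to\infty}\ \inf_Q\ \mathrm{gap}(Q),$$

where $I$ ranges over the feasible instances with at most $m$ work shifts, and $Q$ over the relaxations of order $L$ of $\lambda I$. Using the diagonal gap instead defines $\rho_{\rm diag}(m,L)$. Restricting $I$ to $F=\emptyset$ defines $\rho_0(m,L)$.

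**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for $2\le L\le m$.*

*i) $\rho(m,L)\ge c_1(m/L)^{3/4}$ and $\rho_{\rm diag}(m,L)\ge c_1(m/L)^{1/2}$.*

*ii) If $L\ge2\log_2(m+1)$, then*

$$\rho(m,L)\le c_2(m/L)^{3/4}\log^6m,\qquad \rho_{\rm diag}(m,L)\le c_2(m/L)^{1/2}\log^5m.$$

*iii) With $\theta=\frac{L(L-1)}{m(m-1)}$,*

$$2-c_2\sqrt{L/m}\ \le\ \rho_0(m,L)\ \le\ \frac2{1+\theta}.$$

The three parts are proved in Sections 4, 6 and 7. An instance with at most $L$ work shifts has gap 1, and the upper bounds increase with $m$. When proving them we may therefore assume that there are exactly $m$ work shifts.

### Test points

Our lower bounds use points that are the same in every week. Fix an instance $I$ and a finite set $G$ that affinely spans a real vector space. Suppose that $\xi\mapsto z(\xi)$ is an affine map on this space, and that for each $\xi\in G$ some roster of $I$ has day totals $z(\xi)$. In the variable space of $\lambda I$, define the *test point* $p(\xi)$ by

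$$y_{cst}=z_{d(c)st}(\xi)/n,\qquad x_{cs}=\sum_t y_{cst}.$$

It is invariant under rotation by a week, and its day totals are $\lambda z(\xi)$.

**Proposition 3.2.** *Every test point belongs to the affine hull of $\mathcal S(\lambda I)$. Substituting $p(\xi)$ into a valid inequality gives an inequality $\pi\cdot\xi\le\pi_0$ that holds on $G$.*

*Proof:* For $\xi\in G$, take a roster with day totals $z(\xi)$, repeat it $\lambda$ times, and average over its rotations. The result is $p(\xi)$, so $p(\xi)\in\mathcal S(\lambda I)$. Both claims follow because $p$ is affine and $G$ spans the space affinely. □

## 4. Instances with a Large Gap

Let $q,\gamma\ge1$ and $\alpha,\beta\ge0$ be integers. Put

$$\alpha_0=q\beta,\qquad \beta_0=q\alpha,\qquad \alpha_i=\alpha,\quad \beta_i=\beta\quad(1\le i\le q),$$

$$M=\gamma+\sum_{i=0}^q(\alpha_i+\beta_i)=\gamma+2q(\alpha+\beta),\qquad n=(2q+1)M.$$

The instance $I(q,\alpha,\beta,\gamma)$ has $n$ staff members and the $2q+4$ work shifts

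$$g,\quad a_*,\quad a_0,\dots,a_q,\quad s_0,\dots,s_q.$$

The pairs $(a_i,s_j)$ and $(s_j,a_i)$ are forbidden whenever $i\ne j$, including when $i=*$. Table 2 lists the demands; all others are zero. Multiplying the instance by $\lambda$ amounts to multiplying $\alpha,\beta,\gamma$ by $\lambda$.

| MON | TUE | WED | THU | FRI | SAT |
|---|---|---|---|---|---|
| $g$: $n-\gamma$ | $g$: $n$ | $a_i$: $M-\alpha_i$ | $s_i$: $M$ | $s_i$: $M$ | $a_i$: $M-\beta_i$ |
| | | $a_*$: $qM$ | | | $a_*$: $qM$ |

*Table 2: Demands, for $0\le i\le q$*

### A bound on the optimum

**Proposition 4.1.** *For all $U,V\subseteq\{1,\dots,q\}$, every roster satisfies*

$$\sum_{i\in U}\sum_{j\in V}Y_{s_is_j}\le\gamma+\alpha|U|+\beta|V|. \tag{2}$$

*Proof:* The demands sum to $4n-M+2(q+1)M=5n$, so all of them are met exactly. Every week therefore has a rest on Sunday and on exactly one other day. There are $\gamma$ rests on Monday, none on Tuesday, and $qM$ on each of Thursday and Friday.

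The $qM$ weeks with $a_*$ on Wednesday must rest on Thursday, and they use up the Thursday rests. Hence, for $0\le i\le q$, every Wednesday $a_i$ is followed by $s_i$. This leaves $\alpha_i$ weeks in which a Thursday $s_i$ follows a rest. Symmetrically, there are $\beta_j$ weeks in which a Friday $s_j$ precedes a rest.

A pair counted in (2) occupies Thursday and Friday, so its week rests on Monday, Wednesday or Saturday. These cases account for at most $\gamma$, $\alpha|U|$ and $\beta|V|$ weeks, respectively. □

### A family of rosters

Let $N^0,N^1,N^2$ be nonnegative integer matrices indexed by $\{0,\dots,q\}^2$. Suppose that $N^0$ has total $\gamma$, that $N^1$ has row sums $\alpha_i$, and that $N^2$ has column sums $\beta_j$. Their sum $N$ has total $M$. The weeks of Figure 1, in any order, form a roster.

| Copies | MON | TUE | WED | THU | FRI | SAT | SUN |
|---|---|---|---|---|---|---|---|
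| $N^0_{ij}$ | $r$ | $g$ | $a_i$ | $s_i$ | $s_j$ | $a_j$ | $r$ |
| $N^1_{ij}$ | $g$ | $g$ | $r$ | $s_i$ | $s_j$ | $a_j$ | $r$ |
| $N^2_{ij}$ | $g$ | $g$ | $a_i$ | $s_i$ | $s_j$ | $r$ | $r$ |
| $M-\sum_jN_{ij}$ | $g$ | $g$ | $a_i$ | $s_i$ | $r$ | $a_*$ | $r$ |
| $M-\sum_iN_{ij}$ | $g$ | $g$ | $a_*$ | $r$ | $s_j$ | $a_j$ | $r$ |

*Figure 1: The weeks of the roster associated with $N^0,N^1,N^2$*

The only day totals that vary in this family are those of Thursday–Friday. They equal $N_{ij}$ for $(s_i,s_j)$, $M-\sum_jN_{ij}$ for $(s_i,r)$, and $M-\sum_iN_{ij}$ for $(r,s_j)$. Thus the day totals are an affine function of $N$, and they do not reveal its three summands.

For a matrix $\xi$ indexed by $\{1,\dots,q\}^2$, let $|\xi|$ be the sum of its entries. Extend $\xi$ to a matrix $N(\xi)$ by

$$N_{i0}=\alpha,\qquad N_{0j}=\beta\quad(i,j\ge1),\qquad N_{00}=\gamma+q(\alpha+\beta)-|\xi|.$$

Let $z(\xi)$ be the corresponding day totals. Let $G$ be the set of sums $\xi^0+\xi^1+\xi^2$ of nonnegative integer matrices such that $|\xi^0|\le\gamma$, the row sums of $\xi^1$ are at most $\alpha$, and the column sums of $\xi^2$ are at most $\beta$. It contains zero and all unit matrices, so it spans $\mathbb R^{q\times q}$ affinely.

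**Proposition 4.2.** *For each $\xi\in G$ there is a roster with day totals $z(\xi)$. Moreover, if $\pi\cdot\xi\le\pi_0$ holds on $G$, then*

$$\pi_0\ge\gamma\omega+\alpha\sum_iu_i+\beta\sum_jv_j, \tag{3}$$

*where $u_i$, $v_j$ and $\omega$ are the maxima of $\max\{\pi_{ij},0\}$ over row $i$, over column $j$ and over the whole matrix.*

*Proof:* Extend $\xi^0$ to $N^0$ by setting $N^0_{00}=\gamma-|\xi^0|$ and the other new entries to zero. Extend $\xi^1$ and $\xi^2$ by

$$N^1_{i0}=\alpha-\sum_j\xi^1_{ij},\qquad N^1_{0j}=\sum_i\xi^2_{ij},\qquad N^1_{00}=q\beta-|\xi^2|,$$

$$N^2_{i0}=\sum_j\xi^1_{ij},\qquad N^2_{0j}=\beta-\sum_i\xi^2_{ij},\qquad N^2_{00}=q\alpha-|\xi^1|.$$

These matrices are nonnegative, have the sums required for Figure 1, and add up to $N(\xi)$. For the second claim, the right hand side of (3) is the maximum of $\pi\cdot\xi$ over $G$, as one sees by optimizing the three summands separately. □

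### Random rectangles

Put $k=2L+1$. Let $X_1,X_2,\dots$ be finitely many independent random variables in $[0,\Theta]$ whose sum has mean $\mu$. We use the estimate

$$\Pr\Big[\sum_iX_i>2\mu+k\Theta\Big]\le e^{-L-1}, \tag{4}$$

which holds, with the same $\mu$, even after the values of at most $L$ of the variables have been fixed.

To check it, assume $\Theta=1$. The fixed variables contribute at most $L$. Each remaining variable satisfies $\mathbb E e^{X_i}\le1+(e-1)\mathbb EX_i\le e^{2\mathbb EX_i}$. By Markov's inequality, their sum exceeds $2\mu+L+1$ with probability at most $e^{-L-1}$.

**Theorem 4.3.** *Let $L,h,\lambda$ be positive integers, $k=2L+1$, and $I=I(kh^4,\,2h,\,2,\,kh^2)$. Every relaxation $Q$ of order $L$ of $\lambda I$ has gap at least $h^3/5$, already for weights in $\{0,1\}$.*

*Proof:* Partition the row indices $1,\dots,q$ into $kh$ groups of size $h^3$, and the column indices into $kh^2$ groups of size $h^2$. Choose one index from each group, uniformly and independently. Let $U$ and $V$ be the sets of chosen rows and columns, and put

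$$\xi=\frac{h^2}{k}\,\mathbf 1_{U\times V}.$$

First, we bound the probability that $p(\xi)$ violates a given valid inequality. By Propositions 3.2 and 4.2, the inequality reads $\pi\cdot\xi\le\pi_0$ and satisfies (3). Define the constant

$$\Theta=\frac2{h^2}\sum_jv_j+k\omega.$$

By (4), each of the following inequalities fails with probability at most $e^{-L-1}$:

$$\sum_{j\in V}v_j\le\Theta,\qquad\qquad \sum_{i\in U}\min\{kh^2u_i,\Theta\}\le\frac{2k}h\sum_iu_i+k\Theta.$$

Suppose that both hold. Since $|V|=kh^2$, for every $i$ we have $\sum_{j\in V}\pi_{ij}\le\min\{kh^2u_i,\Theta\}$. Therefore

$$\pi\cdot\xi\le2h\sum_iu_i+h^2\Theta=2h\sum_iu_i+2\sum_jv_j+kh^2\omega\le\pi_0.$$

The probability of a violation is thus at most $2e^{-L-1}<2^{-L}$. This remains true after fixing the choices in at most $L$ row groups and at most $L$ column groups.

Second, consider a subproblem inequality, and let $T$ be the set of indices $i\ge1$ for which it involves $s_i$. Its value at $p(\xi)$ is determined by the entries of $\xi$ in $T\times T$, the row and column sums indexed by $T$, and the constant $|\xi|$. These depend only on $U\cap T$ and $V\cap T$. Once the choices in the groups meeting $T$ are fixed, the probability of a violation is therefore 0 or 1. By the first step it is 0. So every outcome satisfies all subproblem inequalities.

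Third, by a union bound, some outcome satisfies all the additional inequalities. Its test point is invariant under rotation and lies in the affine hull, so it belongs to $Q$.

Finally, for this outcome give weight 1 to the pairs $(s_i,s_j)$ with $(i,j)\in U\times V$, and weight 0 to all others. The test point has value $\lambda|\xi|=\lambda kh^5$. By (2), the optimum is at most $\lambda(kh^2+2kh^2+2kh^2)=5\lambda kh^2$. □

**Theorem 4.4.** *Let $L,h,\lambda$ be positive integers, $k=2L+1$, and $I=I(kh^2,\,2,\,0,\,kh)$. Every relaxation of order $L$ of $\lambda I$ has diagonal gap at least $h/3$.*

*Proof:* Partition $1,\dots,q$ into $kh$ groups of size $h$, and form $U$ by choosing one index from each, uniformly and independently. Let $\xi_{ii}=h$ for $i\in U$, with all other entries zero. For a given valid inequality, (4) and (3) show that

$$\pi\cdot\xi\le h\sum_{i\in U}u_i\le2\sum_iu_i+kh\omega\le\pi_0$$

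except with probability at most $e^{-L-1}$, even after $L$ choices have been fixed. The second and third steps of the previous proof give an outcome whose test point lies in the relaxation.

Give weight 1 to $(s_i,s_i)$ for $i\in U$, and weight 0 to all other pairs. The test point has value $\lambda kh^2$, while (2) with $V=U$ bounds the optimum by $3\lambda kh$. □

Part (i) of Theorem 3.1 follows by taking the largest $h$ with $2kh^4+4\le m$, or with $2kh^2+4\le m$, respectively. If there is no such $h\ge1$, then $m/L$ is bounded and the claim is trivial.

## 5. Fractional Rosters

For the upper bounds, fix a feasible instance $I$. We cut rosters at their Sunday rests, as in the Sunday symmetry of [9].

A *block* is a word of one to four weeks such that:

- every week has exactly two rests;
- the last Sunday is a rest, and no other Sunday is;
- the word obtained by prefixing $r$ has no forbidden pair and no six consecutive work shifts.

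The *pairs of a block* are the consecutive pairs of this prefixed word. Every roster is a cyclic concatenation of blocks, and every such concatenation satisfies rules 2–5.

A *fractional roster* $\nu$ assigns nonnegative real multiplicities to the blocks, so that their total length is $n$ weeks and the demands are covered. Fractional rosters form a nonempty rational polytope. Let $Y(\nu)$ be the pair totals of $\nu$, and put

$$K=\{Y\ge0:\ Y\le Y(\nu)\text{ for some fractional roster }\nu\},$$

$$\|Y\|=\inf\{\rho>0:\ Y\in\rho K\}.$$

Let $E$ be the set of pairs on which some point of $K$ is positive. On $\mathbb R^E_+$ the function $\|\cdot\|$ is finite, continuous, monotone and subadditive.

For $R\subseteq S$, the matrix $Y[R]$ keeps the entries of $Y$ with both indices in $R$. The matrix $Y_R$ keeps those with at least one index in $R$. In both cases the remaining entries are set to zero.

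**Proposition 5.1.** *The pair totals of every roster of $\lambda I$ belong to $\lambda K$. There is an integer $\lambda_0$, depending only on $I$, such that*

$$\mathrm{opt}(\lambda I,w)\ge(\lambda-\lambda_0)\max_{Y\in K}w\cdot Y\qquad\text{for all }\lambda\text{ and all }w\ge0.$$

*Proof:* Dividing the block multiplicities of a roster of $\lambda I$ by $\lambda$ gives a fractional roster. This proves the first claim.

Let $\lambda_0$ be a common denominator of the vertices of the polytope of fractional rosters, and let $\nu$ be a vertex optimal for $w$. Write $\lambda=\lambda'+\lambda''$, where $\lambda_0$ divides $\lambda'$ and $0\le\lambda''<\lambda_0$. Concatenate the blocks of $\lambda'\nu$ with those of $\lambda''$ copies of a roster of $I$. This is a roster of $\lambda I$ of value at least $\lambda'\,w\cdot Y(\nu)$. □

For a point of a relaxation of $\lambda I$, write $\bar Y=Y/\lambda$. By Proposition 5.1, a uniform bound $\|\bar Y\|\le\rho$ gives a limiting gap of at most $\rho$. For the diagonal gap it suffices to bound the diagonal part of $\bar Y$.

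The valid inequalities on a given set of variables describe the projection of $\mathcal S(\lambda I)$ onto those variables. Hence, in a relaxation of order $L\ge2$,

$$\bar Y\in\mathbb R^E_+,\qquad\text{and}\qquad \|\bar Y[T]\|\le1\quad\text{for all }T\subseteq S\text{ with }|T|\le L. \tag{5}$$

### Exchanging pairs

The *pattern* of a block consists of its length and the cells that hold rests. A *position* $j$ is a pattern together with the index of one of its consecutive pairs. The number of positions is at most an absolute constant $J$.

Given $\nu$, let $f^j_{st}$ be the total multiplicity of the blocks that have the pair $(s,t)$ in position $j$. Then $Y(\nu)=\sum_jf^j$.

**Proposition 5.2.** *Suppose that each matrix $\tilde f^j\ge0$ vanishes wherever $f^j$ does, and has the same row and column sums as $f^j$. Then $\sum_j\tilde f^j\in K$.*

*Proof:* Fix a pattern with $l$ cells. Build a network with nodes $(i,s)$ for $0\le i\le l$ and $s\in S$. Include the arc from $(i-1,s)$ to $(i,t)$ when $f^j_{st}>0$ for the $i$-th position $j$ of the pattern.

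Every path from $(0,r)$ to $(l,r)$ spells a word with this pattern and with no forbidden pair, hence a block. The matrices $f^j$ define a flow between these two nodes. The matrices $\tilde f^j$ define another flow with the same throughput at every node.

Decompose the second flow into paths, and do so for every pattern. The resulting multiplicities have the same total length and the same coverage as $\nu$. They form a fractional roster with pair totals $\sum_j\tilde f^j$. □

## 6. Inequalities Attaining the Bounds

For an edge function $f$ and a vertex set $X$ of a graph, let $f(\delta X)$ be the sum of $f$ over the edges with exactly one end in $X$. We use the following form of a theorem of Räcke [14]; see also Section 2.1 of [7].

**Theorem 6.1 (Räcke).** *Every undirected graph with $N\ge2$ vertices and positive edge capacities $f$ has a laminar family $\mathcal L$ of vertex sets with two properties.*

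*i) Each vertex belongs to at most $\Delta=O(\log N)$ members of $\mathcal L$.*

*ii) If an edge function $D\ge0$ satisfies $D(\delta X)\le f(\delta X)$ for all $X\in\mathcal L$, then $D(\delta X)\le\Gamma f(\delta X)$ for every vertex set $X$, where $\Gamma=O(\log^3N)$.*

The family consists of the clusters of Räcke's decomposition tree, taken in each connected component. His theorem routes the demands $D$ with congestion at most $\Gamma$, which implies (ii).

### Removing a few shifts

If a random matrix has its mean in $K$, its outcomes may still be far from $K$. We show that the excess can be confined to a few rows and columns.

**Proposition 6.2.** *There is a number $\kappa=O(\log^4m)$, with $\kappa\ge1$, for which the following holds. Let $0<\varepsilon\le1$, and let $Y\ge0$ be a random matrix with finitely many outcomes and $\mathbb EY\in K$. One can associate a set $Z\subseteq S$ with each outcome so that*

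$$\Pr[s\in Z]\le\varepsilon\quad\text{for all }s\in S,\qquad\text{and always}\qquad\|Y[S\setminus Z]\|\le\kappa/\varepsilon.$$

*Proof:* Choose $\nu$ with $\mathbb EY\le Y(\nu)$, and let $f^j$ be its matrices. For each position $j$ take a left and a right copy of $S$. Whenever $f^j_{st}>0$, join the left copy of $s$ to the right copy of $t$ by an edge of capacity $f^j_{st}$. Apply Theorem 6.1 to the disjoint union of these graphs, which has at most $2J(m+1)$ vertices. Put $\kappa=2J\Delta\Gamma$ and $\tau=2J\Delta/\varepsilon$.

First, distribute $Y$ over the edges by

$$D^j_{st}=Y_{st}\,f^j_{st}/Y(\nu)_{st}.$$

Every outcome vanishes where $Y(\nu)$ does, so $\sum_jD^j=Y$. Also $\mathbb ED\le f$.

Call $X\in\mathcal L$ *overloaded* if $D(\delta X)>\tau f(\delta X)$. By Markov's inequality this has probability at most $1/\tau$. Let $Z$ be the set of shifts with a copy in an overloaded set. Each shift has at most $2J$ copies, so $\Pr[s\in Z]\le2J\Delta/\tau=\varepsilon$.

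Second, set $D$ to zero on every edge that meets a copy of a shift in $Z$. The load on $\delta X$ is now at most $\tau f(\delta X)$ for every $X\in\mathcal L$, because it is zero when $X$ was overloaded. Divide the resulting function by $\Gamma\tau=\kappa/\varepsilon$, and call the quotient $D'$. Theorem 6.1 gives

$$D'(\delta X)\le f(\delta X)\qquad\text{for every vertex set }X.$$

Finally, orient the edges from left to right. The net outflow of $D'$ from any set $X$ is at most $f(\delta X)$. By the max-flow min-cut theorem, there is an edge function $\varphi$ with $-f\le\varphi\le f$ and the same net outflow as $D'$ at each vertex. Then

$$\tilde f=f-\varphi+D'\ge D'$$

has the same row and column sums as $f$ in every position. By Proposition 5.2, $\sum_j\tilde f^j\in K$. This matrix dominates $\sum_jD'^{\,j}=(\varepsilon/\kappa)\,Y[S\setminus Z]$. □

A single valid inequality enforces a similar conclusion for a deterministic matrix.

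**Proposition 6.3.** *Let $\emptyset\ne R\subseteq S$ and $0<\varepsilon\le1/8$. There is an inequality $H(R,\varepsilon)$, valid for $K$, such that every $Y\in\mathbb R^E_+$ satisfying it admits a set $Z\subseteq S$ with*

$$|Z|\le4\varepsilon|S|,\qquad|Z\cap R|\le|R|/2,\qquad\|Y[S\setminus Z]\|\le2\kappa/\varepsilon. \tag{6}$$

*Proof:* Call $Y\in\mathbb R^E_+$ *bad* if it admits no such set. If no matrix is bad, take $0\le0$.

Suppose that a convex combination of bad matrices lies in $2K$. Regard it as the mean of a random bad matrix $Y$, and apply Proposition 6.2 to $Y/2$. The third condition in (6) always holds. By Markov's inequality, the first fails with probability at most $1/4$, and the second with probability at most $2\varepsilon\le1/4$. Some outcome is then not bad, a contradiction.

Thus $\|Y\|\ge2$ on the convex hull of the bad matrices, and by continuity on its closure. This closed convex set is disjoint from the compact convex set $K$. A strictly separating hyperplane gives the inequality. □

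### The relaxation

**Theorem 6.4.** *Let $I$ be feasible with $m$ work shifts, and let $2\log_2(m+1)\le L\le m$. For every $\lambda$, the instance $\lambda I$ has a relaxation of order $L$ on which*

$$\|\bar Y\|=O\big((m/L)^{3/4}\log^6m\big),\qquad\|\operatorname{diag}\bar Y\|=O\big((m/L)^{1/2}\log^5m\big).$$

*Proof:* Put

$$\ell=\Big\lfloor\frac L{2\log_2|S|}\Big\rfloor\ge1,\qquad\eta=\frac{|S|}\ell,\qquad\varepsilon_1=\frac{\eta^{-3/4}}8,\qquad\varepsilon_2=\frac{\eta^{-1/2}}8.$$

Then $2\ell\le L$ and $1\le\eta=O((m/L)\log m)$.

Impose on $\bar Y$ the inequality $H(S,\varepsilon_1)$, and the inequalities $H(R,\varepsilon_2)$ for all $R$ with $1\le|R|\le\ell$. They are valid by Proposition 5.1, and their number is at most $1+|S|^\ell\le2^L$. Consider any point of the resulting relaxation.

First, we bound $\|\bar Y_R\|$ for $1\le|R|\le\ell$. Let $Z$ be given by $H(R,\varepsilon_2)$. As $|Z|\le\ell\sqrt\eta/2$, we can split $Z$ into at most $2\sqrt\eta$ sets $Z_i$ of size at most $\ell$.

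A pair with an index in $R$ either avoids $Z$, or has an index in $R\cap Z$, or has one index in $R$ and the other in $Z$. Hence

$$\bar Y_R\le\bar Y[S\setminus Z]+\bar Y_{R\cap Z}+\sum_i\bar Y[R\cup Z_i].$$

By (5) and (6),

$$\|\bar Y_R\|\le16\kappa\sqrt\eta+\|\bar Y_{R\cap Z}\|+2\sqrt\eta.$$

The set $R\cap Z$ has at most half the size of $R$. Repeating the argument until the set is empty gives

$$\|\bar Y_R\|\le18\kappa\sqrt\eta\,(1+\log_2\ell). \tag{7}$$

Second, let $Z$ be given by $H(S,\varepsilon_1)$. Now $|Z|\le\ell\eta^{1/4}/2$, so $Z$ splits into at most $2\eta^{1/4}$ sets $R_i$ of size at most $\ell$. From $\bar Y\le\bar Y[S\setminus Z]+\sum_i\bar Y_{R_i}$, together with (6) and (7), we get

$$\|\bar Y\|\le16\kappa\,\eta^{3/4}+36\kappa\,\eta^{3/4}(1+\log_2\ell).$$

This is the first bound.

Finally, take $Z$ and the sets $Z_i$ from the first step, for any admissible $R$. The diagonal part of $\bar Y$ is dominated by $\bar Y[S\setminus Z]+\sum_i\bar Y[Z_i]$. Therefore $\|\operatorname{diag}\bar Y\|\le18\kappa\sqrt\eta$, which is the second bound. □

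Together with Proposition 5.1, this proves part (ii) of Theorem 3.1.

## 7. Instances without Forbidden Pairs

When $F=\emptyset$, work shifts can be exchanged freely once the rests are fixed. This keeps the gap bounded.

### Keeping alternate pairs

**Theorem 7.1.** *Let $I$ be feasible with $m$ work shifts and $F=\emptyset$, and let $2\le L\le m$. Every point of every relaxation of order $L$ of $\lambda I$ satisfies $\|\bar Y\|\le2/(1+\theta)$, where $\theta=\frac{L(L-1)}{m(m-1)}$.*

*Proof:* Let $(x,y)$ be such a point. It is nonnegative, and it satisfies (1) and the covering constraints. In particular, $y_c$ is a probability distribution on $S\times S$ with marginals $x_c$ and $x_{c+1}$.

Let $T$ consist of $r$ and $L$ work shifts. By the subproblem inequalities, there is a random roster whose mean agrees with $(x,y)$ on all variables with shifts in $T$. Replace every shift outside $T$ by a common symbol $*$. The symbols in cells $c,c+1$ then have the distribution obtained from $y_c$ by the same replacement. Indeed, that distribution is determined by its entries on $T\times T$ and its marginals on $T$.

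Write the resulting word twice, so that its cyclic length is even. Independently and uniformly, choose one of the two ways of dividing it into pairs of consecutive cells. For each chosen pair $c,c+1$, draw its two shifts from $y_c$, conditioned on the two symbols it holds.

Given the division, each chosen pair has distribution $y_c$. Hence each cell has distribution $x_c$. The occurrences of the shifts in $T$, including the rests, are unchanged. Since $F=\emptyset$, the new word is a concatenation of blocks.

Divide its expected block multiplicities by $2\lambda$. Since $x$ covers the demands, this gives a fractional roster $\nu_T$. Each pair of consecutive cells is chosen with probability $1/2$, so

$$Y(\nu_T)\ge\bar Y/2,\qquad Y(\nu_T)[T]=\bar Y[T].$$

Now choose $T$ uniformly at random. Any fixed pair of shifts lies in $T\times T$ with probability at least $\theta$. The average of the $\nu_T$ is therefore a fractional roster with pair totals at least $\frac{1+\theta}2\bar Y$. □

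With $T=\{r\}$, the same proof gives a limiting gap of at most 2 for the linear relaxation of [9] together with all valid inequalities on the rest variables. We now show that much stronger relaxations gain almost nothing in the worst case.

### An instance with gap close to 2

Let $1\le\gamma\le q$. The instance $I'(q,\gamma)$ has $n=6q$ staff members, no forbidden pairs, and the $2q+1$ work shifts $g$ and $s_i^+,s_i^-$ for $1\le i\le q$.

Each $s_i^\pm$ has demand 2 on Tuesday, Wednesday and Thursday. The shift $g$ has demand $n$ on Monday and Friday, $n-2\gamma$ on Saturday, and $2\gamma$ on Sunday. All other demands are zero. The total is $5n$, so every demand is met exactly.

| Block | MON | TUE | WED | THU | FRI | SAT | SUN |
|---|---|---|---|---|---|---|---|
| $B_1(s)$ | $g$ | $s$ | $s$ | $r$ | $g$ | $g$ | $r$ |
| $B_2(s)$ | $g$ | $r$ | $s$ | $s$ | $g$ | $g$ | $r$ |
| $B_3(s)$ | $g$ | $s$ | $r$ | $s$ | $g$ | $g$ | $r$ |
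| $B_4(s)$ | $g$ | $s$ | $s$ | $s$ | $g$ | $r$ | $r$ |
| $B_5(s)$, first week | $g$ | $r$ | $s$ | $r$ | $g$ | $g$ | $g$ |
| $B_5(s)$, second week | $g$ | $s$ | $r$ | $s$ | $g$ | $g$ | $r$ |

*Figure 2: Blocks for the instance without forbidden pairs*

**Theorem 7.2.** *Let $L,\lambda\ge1$, $q\ge2L$ and $\gamma=\lceil\sqrt{2qL}\,\rceil$. Every relaxation of order $L$ of $\lambda I'(q,\gamma)$ has diagonal gap at least $2q/(q+\gamma)$.*

*Proof:* Note that $L\le\gamma\le q$. Let $G$ be the set of vectors in $\{0,1,-1\}^q$ with exactly $\gamma$ nonzero entries. It spans $\mathbb R^q$ affinely. Write $\xi(s_i^\pm)=\pm\xi_i$.

First, we build a roster for each $\xi\in G$. For every $s=s_i^\pm$ take, from Figure 2:

- the blocks $B_1(s)$, $B_2(s)$ and $B_3(s)$ if $\xi(s)=0$;
- two copies of $B_4(s)$ if $\xi(s)=1$;
- two copies of $B_5(s)$ if $\xi(s)=-1$.

These blocks have $6q$ weeks and meet the demands. On both Tuesday–Wednesday and Wednesday–Thursday, the pair $(s,s)$ occurs $1+\xi(s)$ times, and each of $(s,r)$ and $(r,s)$ occurs $1-\xi(s)$ times. All other day totals are constant on $G$. Thus the day totals are affine in $\xi$, and Proposition 3.2 applies.

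Second, let $\xi$ be uniform in $\{1,-1\}^q$, and let $\pi\cdot\xi\le\pi_0$ be an inequality that holds on $G$. Then $\pi_0$ is at least the sum of the $\gamma$ largest numbers $|\pi_i|$. A subproblem inequality has at most $L\le\gamma$ nonzero coefficients $\pi_i$, so it is never violated.

For a general inequality, let $\omega$ be the $\gamma$-th largest $|\pi_i|$. Obtain $\pi'$ by truncating the entries of $\pi$ to $[-\omega,\omega]$. Then $\sum_i|\pi_i-\pi'_i|\le\pi_0-\gamma\omega$, so a violation implies $\pi'\cdot\xi>\gamma\omega$. This is impossible if $\omega=0$. Otherwise, by Hoeffding's inequality, its probability is at most

$$\exp(-\gamma^2/(2q))\le e^{-L}<2^{-L}.$$

Hence the relaxation contains $p(\xi)$ for some $\xi\in\{1,-1\}^q$.

Finally, give weight 1 to $(s,s)$ for the $q$ shifts with $\xi(s)=1$, and weight 0 to all other pairs. The test point has value $4\lambda q$.

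In a roster, each pair of weight 1 contains one of the $2\lambda q$ Wednesday cells that hold these shifts. Such a cell lies in two pairs of weight 1 only if its week works from Tuesday to Thursday. Nobody rests on Monday or Friday, so that week rests on Saturday. There are $2\lambda\gamma$ Saturday rests, and the optimum is therefore at most $2\lambda(q+\gamma)$. □

Taking $q=\lfloor(m-1)/2\rfloor$ gives the lower bound in part (iii) of Theorem 3.1. If $q<2L$, that bound is trivial for large enough $c_2$. Theorem 7.1 and Proposition 5.1 give the upper bound, and the proof of Theorem 3.1 is complete.

## 8. Consequences for Solution Methods

### Formulations of polynomial size

The lower bound also applies to formulations with a limited number of new variables.

**Proposition 8.1.** *Consider a valid linear formulation of SRP whose constraints do not depend on the weights and whose number of constraints is polynomial in $m$ and $n$. Suppose that, on instances with at most $m$ work shifts, it uses $x$, $y$ and at most $v=v(m)$ further variables. Then the worst-case gap of its linear relaxation on these instances is*

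$$\Omega\left(\Big(\frac m{(v+1)\log m}\Big)^{3/4}\right).$$

*Proof:* For $\lambda=1$, the instances of Theorem 4.3 with at most $m$ work shifts have $n=O(m^3)$, whatever the value of $L$. On them the formulation has at most $N=m^{O(1)}$ inequalities.

Its projection onto $(x,y)$ is described by one inequality for each extreme ray of the projection cone. Such a ray is determined by its support, which has at most $v+1$ elements. So $N^{v+1}$ valid inequalities suffice, and the projection contains a relaxation of order $L=\lceil(v+1)\log_2N\rceil$. Apply Theorem 4.3 with this $L$, choosing $h$ as at the end of Section 4. □

For $v=0$ this bound is nearly attained, in the limit of large staff, with only $O(m^2)$ inequalities. Keep the bounds $0\le\bar Y_{st}\le\max_{Y\in K}Y_{st}$ and the $m+2$ inequalities used in the proof of Theorem 6.4 when $\ell=1$. In the first step of that proof, $R$ is then a single shift outside $Z$. The entries between $R$ and $Z$ contribute at most $2|Z|$ by the bounds on single entries. The limiting gap is $O(m^{3/4}\log^4m)$. We do not claim an efficient procedure for finding these inequalities.

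A constant gap at polynomial size thus requires $\Omega(m/\log m)$ new variables. On the other hand, $O(m^2)$ suffice in the limit. Take one layered network for each pattern, with all the transitions that the pattern and $F$ allow, and link the flows by the length and covering constraints. This linear program optimizes over fractional rosters, and its gap tends to 1 by Proposition 5.1.

### Branching rules and rest weights

In the instances of Section 4, every roster has all Sundays off and the same number of Saturday–Sunday rest pairs. These are valid equations, so the test points satisfy them too. Under the Saturday–Sunday rule and the hole rule of [9], the test points remain in the branch that contains all the rosters. Neither rule reduces the gap that we have exhibited.

Our examples use $w_{rr}=0$, whereas the applications in [9] give this pair a dominant weight. In the instances of Section 4 the number of pairs of consecutive rests is constant. A positive $w_{rr}$ therefore adds the same amount to the bound and to the optimum, and our ratios describe the remaining part of the objective. They are worst-case statements for many shifts, and they are compatible with the small gaps measured in [9].
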